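\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{\bf Nonexistence and Generic Well-Posedness of Equilibria for a Class of Constrained Stackelberg Games of BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We ask whether a Stackelberg game of backward stochastic differential equations (BSDEs) with compact convex control domains has an open-loop equilibrium. It need not, even if it is scalar and linear-quadratic (LQ) with deterministic nonnegative weights. Our main result is that, for a class of nonlinear games, this failure is exceptional. For a dense $G_\delta$ set of terminal conditions in $L^2$, the equilibrium exists, is unique and is stable. Every terminal condition can be moved into this set by changing it on an event of arbitrarily small probability. The horizon and the dimensions are arbitrary, the coefficients may be random, and the leader's problem may be nonconvex. Besides regularity of the data, we assume that the follower's cost grows quadratically away from its minimizer, that the leader's control appears only additively in the generator and in a separate strongly convex cost, and that the running costs are subquadratic, in $z$ for the follower and in $(y,z)$ for the leader. If the follower's cost is allowed to be quadratic in $z$, existence can fail on an open set of terminal conditions. We also prove generic well-posedness for constrained LQ games without weights on $z$, when the follower's running state weight is positive definite or the leader's is zero. A consumption problem with borrowing costs illustrates the results.

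\section{Introduction}

In a Stackelberg game the leader commits to a control, and the follower answers it optimally. For stochastic differential games, the usual method describes this answer by a forward-backward stochastic differential equation (FBSDE), which then serves as the leader's state equation. Yong \cite{Yong02} developed the method for LQ games. Bensoussan et al. \cite{BCS15} derived maximum principles for nonlinear games, and Zhang and Zhang \cite{ZZ21} treated convex control constraints.

Zheng and Shi \cite{ZS19} formulated the nonlinear Stackelberg game in which the state solves a BSDE with a prescribed terminal condition $\xi$ and the control domain is convex. Their definition of a solution requires that the leader's optimum exist and be unique. They gave optimality conditions for the general game, and constructed solutions by Riccati equations in the LQ case without constraints. Related work covers partial information \cite{ZS19b} and backward LQ control with random coefficients \cite{SW21}. Feng et al. \cite{FHH22} constrained a terminal decision of the leader, while leaving the follower unconstrained. As far as we know, the available existence theorems for backward Stackelberg games all rely on an affine response of the follower. A nonlinear generator destroys this property, and so does an interval constraint. The leader then minimizes a nonconvex and possibly nonsmooth functional over a set that is not compact.

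For a single controller, strong optimal controls exist for linear BSDEs with convex costs \cite{BGM10}. The existence theorems in \cite{BLRT10,BKMM17} for nonlinear forward-backward systems change the probability space and add an orthogonal martingale. In principal-agent problems, Kr\v{s}ek and Possama\"{\i} \cite{KP23} obtained existence by allowing randomization. These results do not give an equilibrium adapted to the given Brownian motion.

Another approach to nonconvex minimization is to prove solvability for most data in the sense of Baire. It goes back to Stechkin \cite{St63}, Baranger \cite{Ba73}, Bidaut \cite{Bi75}, and Ekeland and Lebourg \cite{EL76}; see the surveys \cite{IL05,Za05}. There one typically perturbs the objective, or a parameter that is directly coupled to the control. A game of BSDEs already comes with an infinite-dimensional datum, namely $\xi$. We keep all coefficients and costs fixed, and vary only $\xi$. It is not clear in advance that this can help the leader. Her state includes the follower's adjoint process, which runs forward in time, and a forward control problem can be hidden in it.

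Our results, all for compact convex control domains, are the following.

(1) Under assumptions (A1)--(A4) below, the game has a unique and stable equilibrium for a dense $G_\delta$ set of terminal conditions (Theorem \ref{main}). The assumptions ask for regular data, a follower with a nondegenerate minimum, an additive leader with a strongly convex control cost, and subquadratic growth. No smallness of the horizon or of the coupling is imposed.

(2) The growth condition on the follower's cost in $z$ is sharp. Every order below two is allowed in (1). At order two there is a game that has no equilibrium for an open set of terminal conditions (Theorem \ref{sharp}).

(3) The conclusion of (1) holds for the constrained LQ game without weights on $z$, provided that $Q_1>0$ or $Q_2=0$ (Theorem \ref{lq}).

(4) The exceptional set is not empty in general. A scalar LQ game that is covered by (1) and (3), and satisfies the sign conditions of \cite{ZS19}, has no equilibrium for a whole interval of constant terminal conditions (Theorem \ref{nonex}).

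The proof of (1) rests on the following observation. Suppose that a very large liability is announced with a very small probability. Until it is announced, the wealth must make provision for it, and this provision acts as a drift. In economics this effect is known as the peso problem \cite{Kr80}. We show that any small adapted drift can be imitated in this way, up to an error much smaller than the drift, uniformly over the leader's controls and with the follower responding optimally. A suitable drift, found by a penalization argument in the tradition of \cite{St63,Ba73,EL76}, then forces all nearly optimal controls of the leader to be close to each other.

Section 2 states the problem and the assumptions. Section 3 treats the general game, first for the follower and then for the leader. Section 4 treats the LQ game, Section 5 gives a financial application, and Section 6 lists what remains open.

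\section{Problem Formulation}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, with augmented natural filtration $(\cF_t)$. We use ``adapted'' to mean progressively measurable, and write $\E_\sigma=\E[\,\cdot\,|\cF_\sigma]$. Let $L^r$ be the space of $\R^n$-valued, $\cF_T$-measurable random variables with $\|\xi\|_r=(\E|\xi|^r)^{1/r}<\infty$. For processes, put
\[
\|\phi\|_{\mathbb S^r}=\Big\|\sup_t|\phi(t)|\Big\|_r,\qquad
\|\phi\|_{\mathbb H^r}=\Big\|\Big(\int_0^T|\phi|^2dt\Big)^{1/2}\Big\|_r,\qquad
\|\phi\|=\|\phi\|_{\mathbb H^2}.
\]

For $i=1,2$, let $U_i\subset\R^{k_i}$ be nonempty, compact and convex. Let $\cU_i$ be the set of adapted $U_i$-valued processes, with the distance given by $\|\cdot\|$. The follower chooses $u_1\in\cU_1$ and the leader chooses $u_2\in\cU_2$. Given $\xi\in L^2$, the state $(y,z)$ takes values in $\R^n\times\R^{n\times d}$ and solves
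\begin{equation}\label{state}
-dy=\big[f(t,y,z,u_1)+B_2(t)u_2\big]dt-z\,dW,\qquad y(T)=\xi.
\end{equation}
The costs are
\begin{equation}\label{costs}
\begin{aligned}
J_1(u_1,u_2;\xi)&=\E\int_0^TL_1(t,y,z,u_1)dt+h_1(y(0)),\\
J_2(u_1,u_2;\xi)&=\E\int_0^T\big[L_2(t,y,z,u_1)+\ell(t,u_2)\big]dt+h_2(y(0)).
\end{aligned}
\end{equation}
The data $f,B_2,L_1,L_2,\ell$ may be random and are adapted.

It is convenient to replace $B_2u_2$ in \eqref{state} by an arbitrary bounded adapted process $a$. We call the solution with $u_1=u$ the state of $(u;\xi,a)$, and denote the follower's cost by $I(u;\xi,a)$. In the following assumptions, all bounds and Lipschitz constants are uniform in $(t,\omega)$ and in the controls. The constants $K_0,\kappa>0$ and $\alpha\in[0,1)$ are fixed.

\medskip
{\bf(A1)} $B_2$ and $f(t,0,0,u_1)$ are bounded. The function $f$ is differentiable in $(y,z,u_1)$, and its derivative is bounded and Lipschitz.

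{\bf(A2)} $L_1$ and $h_1$ have Lipschitz gradients in $(y,z,u_1)$ and in $y$, respectively. $L_1$ and its gradient are bounded at $(y,z)=(0,0)$, and
\begin{equation}\label{sub}
|L_{1z}(t,y,z,u_1)|\le K_0(1+|y|+|z|^\alpha).
\end{equation}

{\bf(A3)} For every $\xi\in L^2$ and every bounded adapted $a$, there is $\Gamma(\xi,a)\in\cU_1$ such that
\[
I(u;\xi,a)\ge I(\Gamma(\xi,a);\xi,a)+\kappa\|u-\Gamma(\xi,a)\|^2,\qquad u\in\cU_1.
\]

{\bf(A4)} $\ell$ is bounded and continuous in $u_2$, and $\ell-\kappa|u_2|^2$ is convex in $u_2$. The function $h_2$ is locally Lipschitz, and $L_2(t,0,0,u_1)$ is bounded. For $\chi=(y,z,u_1)$ and $\chi'=(y',z',u_1')$,
\begin{equation}\label{L2}
|L_2(t,\chi)-L_2(t,\chi')|\le K_0(1+|\chi|+|\chi'|)^\alpha|\chi-\chi'|.
\end{equation}

\medskip
We write {\bf(A4$'$)} for the weaker version of (A4) in which the factor $(1+|\chi|+|\chi'|)^\alpha$ is replaced by $1+|y|+|y'|+|z|^\alpha+|z'|^\alpha$.

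Assumption (A3) is a quantitative form of the requirement in \cite{ZS19} that the follower have a response map. It holds when $I$ is uniformly strongly convex in $u$. One example is an affine $f$ with $h_1$ and $L_1-\kappa|u_1|^2$ convex. Section 5 has an example with nonlinear $f$. No convexity is required of $L_2$ or $h_2$.

Let $\tau\le T$ be a stopping time. With $u=\Gamma(\xi,a)$ and $(y,z)$ the state of $(u;\xi,a)$, put
\[
F_\tau(\xi,a)=\E\int_0^\tau L_2(t,y,z,u)dt+h_2(y(0)),\qquad F=F_T.
\]
For $v\in\cU_2$ and a bounded adapted process $b$, put
\[
\cJ_b(v;\xi)=F(\xi,B_2v+b)+\E\int_0^T\ell(t,v)dt,\qquad \cJ=\cJ_0.
\]
Thus $\cJ(v;\xi)$ is the leader's cost when the follower answers $v$ optimally. An $\eta$-minimizer of a functional is a point whose value exceeds the infimum by at most $\eta$. Let $\cM_\eta(\xi)$ be the set of $\eta$-minimizers of $\cJ(\cdot\,;\xi)$ on $\cU_2$.

\begin{definition}
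A pair $(\bar u_1,\bar u_2)$ is an equilibrium at $\xi$ if $\bar u_2$ minimizes $\cJ(\cdot\,;\xi)$ on $\cU_2$ and $\bar u_1=\Gamma(\xi,B_2\bar u_2)$. The game is well posed at $\xi$ if it has exactly one equilibrium at $\xi$ and, whenever $\xi_k\to\xi$ in $L^2$, $\eta_k\to0$ and $v_k\in\cM_{\eta_k}(\xi_k)$, we have
\[
\|v_k-\bar u_2\|+\|\Gamma(\xi_k,B_2v_k)-\bar u_1\|\to0.
\]
\end{definition}

Here the follower reacts to every deviation of the leader, as in \cite[Section 4.2]{ZS19}.

We use the following standard facts \cite{EPQ97,BDHPS03}. For $r\ge2$, a terminal condition in $L^r$ gives a state in $\mathbb S^r\times\mathbb H^r$. Suppose that $(Y,Z)\in\mathbb S^r\times\mathbb H^r$ satisfies $-dY=g\,dt-Z\,dW$ with $|g|\le K'(|Y|+|Z|)+g_0$, where $g_0\ge0$. Then
\begin{equation}\label{est1}
\|Y\|_{\mathbb S^r}+\|Z\|_{\mathbb H^r}\le K\Big(\|Y(T)\|_r+\Big\|\int_0^Tg_0\,dt\Big\|_r\Big).
\end{equation}
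If the equation holds between stopping times $\sigma\le\sigma'$, then
\begin{equation}\label{est2}
|Y(\sigma)|^2+\E_\sigma\int_\sigma^{\sigma'}|Z|^2dt\le K\,\E_\sigma\Big[|Y(\sigma')|^2+\int_\sigma^{\sigma'}g_0^2\,dt\Big].
\end{equation}
The constant $K$ depends only on $K',T,r$. Below, $K$ may change from line to line.

\section{The general problem}

\subsection{Optimization for the follower}

In this subsection we assume (A1)--(A3) and (A4$'$).

\begin{lemma}\label{cont}
Let $\|\xi\|_2,\|\xi'\|_2,|a|,|a'|\le R$, and put $\eta=\|\xi-\xi'\|_2+\|a-a'\|$. Then
\[
\|\Gamma(\xi,a)-\Gamma(\xi',a')\|+|F(\xi,a)-F(\xi',a')|\le K_R\sqrt\eta.
\]
\end{lemma}
\begin{proof}
By \eqref{est1} and (A2), $|I(u;\xi,a)-I(u;\xi',a')|\le K\eta$ for all $u\in\cU_1$. Hence (A3) gives $\kappa\|\Gamma(\xi,a)-\Gamma(\xi',a')\|^2\le2K\eta$. The estimate for $F$ follows from \eqref{est1}, (A4$'$) and the Cauchy--Schwarz inequality, since $\eta$ is bounded in terms of $R$.
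\end{proof}

This square-root estimate is too weak for the rare events that we shall use. We need a linear estimate that ignores what happens after a stopping time. It comes from the fact that the follower's adjoint equation runs forward. Along the state of $(u;\xi,a)$, let
\begin{equation}\label{adj}
dx=(f_y^\top x+L_{1y})dt+\sum_{i=1}^d(f_{z_i}^\top x+L_{1z_i})dW_i,\qquad x(0)=h_{1y}(y(0)),
\end{equation}
where $z_i$ is the $i$th column of $z$. The usual duality computation \cite{P93} gives, for $u,u+e\in\cU_1$,
\begin{equation}\label{grad}
\frac{d}{ds}I(u+se;\xi,a)\Big|_{s=0+}=\E\int_0^T\langle f_{u_1}^\top x+L_{1u_1},e\rangle dt.
\end{equation}

\begin{lemma}\label{local}
Let $\|\xi\|_4,\|\xi'\|_4,|a|,|a'|\le R$. Let $\tau\le T$ be a stopping time, and let $\cW\subset[0,T]$ be a deterministic Borel set of measure $w\le1$. Suppose that, whenever $u,u'\in\cU_1$ agree on $[0,\tau)$, the states $(y,z)$ of $(u;\xi,a)$ and $(y',z')$ of $(u';\xi',a')$ satisfy
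\begin{equation}\label{hyp}
|y(0)-y'(0)|+\|\one_{[0,\tau)\setminus\cW}\,\rho\|_{\mathbb H^4}\le\eta,\qquad \rho:=|y-y'|+|z-z'|.
\end{equation}
Then
\[
|F_\tau(\xi,a)-F_\tau(\xi',a')|\le K_R\big(\eta+w^{(1-\alpha)/4}\big).
\]
\end{lemma}
\begin{proof}
All states below are bounded in $\mathbb S^4\times\mathbb H^4$, and all adjoint processes in $\mathbb S^4$, by a constant that depends only on $R$ and the data. Put $\varpi=w^{(1-\alpha)/2}\ge\sqrt w$.

Let $\bar u=\Gamma(\xi,a)$, $\bar u'=\Gamma(\xi',a')$ and $e=\one_{[0,\tau)}(\bar u'-\bar u)$. For $s\in[0,1]$, the controls
\[
u^s=\bar u+se,\qquad \tilde u^s=\bar u'-(1-s)e
\]
are admissible and agree on $[0,\tau)$. Applying (A3) twice, as is customary in perturbation analysis \cite{BS00}, we obtain
\begin{equation}\label{two}
\begin{aligned}
2\kappa\|e\|^2&\le I(u^1;\xi,a)-I(u^0;\xi,a)+I(\tilde u^0;\xi',a')-I(\tilde u^1;\xi',a')\\
&=\int_0^1\E\int_0^\tau\langle g^s-\tilde g^s,e\rangle\,dt\,ds.
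\end{aligned}
\end{equation}
Here $g^s$ and $\tilde g^s$ are the gradients $f_{u_1}^\top x+L_{1u_1}$ at $(u^s;\xi,a)$ and $(\tilde u^s;\xi',a')$.

Fix $s$, and let $x,x'$ be the two adjoint processes. On $[0,\tau]$, the difference $x-x'$ solves a linear SDE with bounded coefficients and an initial value of size at most $K\eta$. Its inhomogeneous drift and diffusion terms are bounded by $K(1+|x'|)\rho$. By \eqref{hyp} and H\"older's inequality,
\[
\Big\|\int_0^\tau(1+|x'|)\rho\,dt\Big\|_2\le K(\eta+\sqrt w),\qquad
\big\|\one_{[0,\tau)\setminus\cW}(1+|x'|)\rho\big\|\le K\eta.
\]
On $\cW$ we estimate the inhomogeneous diffusion term differently. By (A1) and \eqref{sub}, it is at most
\[
K(1+|x'|+|y|+|y'|+|z|^\alpha+|z'|^\alpha).
\]
Since $\E\int_\cW|z|^{2\alpha}dt\le w^{1-\alpha}\|z\|^{2\alpha}$, its restriction to $\cW$ has $\mathbb H^2$ norm at most $K\varpi$. The standard SDE estimate now gives $\|\sup_{t\le\tau}|x-x'|\|_2\le K(\eta+\varpi)$.

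Before $\tau$ we have $|g^s-\tilde g^s|\le K|x-x'|+K(1+|x'|)\rho$. Insert this in \eqref{two}, and use the boundedness of $e$ on $\cW$. We get
\[
2\kappa\|e\|^2\le K(\eta+\varpi)\|e\|+K\sqrt w,\qquad\text{so}\qquad \|e\|\le K(\eta+\sqrt\varpi).
\]

Finally consider the stopped cost $\E\int_0^\tau L_2\,dt+h_2(y(0))$. By \eqref{est1} and (A4$'$), it changes by at most $K\|e\|$ when $(\bar u;\xi,a)$ is replaced by $(u^1;\xi,a)$. Next replace $(u^1;\xi,a)$ by $(\bar u';\xi',a')$. These controls agree before $\tau$, so by \eqref{hyp} the term $h_2$ and the integral outside $\cW$ change by at most $K\eta$. Each of the two integrals over $\cW$ is bounded by $K\varpi$, because $|L_2|\le K(1+|y|^2+|y||z|+|z|^{1+\alpha})$. Adding these bounds proves the lemma.
\end{proof}

Take $\xi'=\xi$, $\tau=T$ and $\cW=\emptyset$. By \eqref{est1}, the lemma gives
\begin{equation}\label{lip}
|F(\xi,a)-F(\xi,a')|\le K_R\operatorname*{ess\,sup}_{t,\omega}|a-a'|\qquad\text{if }\|\xi\|_4,|a|,|a'|\le R.
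\end{equation}

\subsection{Optimization for the leader}

Our main result is the following.

\begin{theorem}\label{main}
Let $U_1,U_2$ be compact and convex, and let (A1)--(A4) hold. Then there is a dense $G_\delta$ set $\cG\subset L^2$ such that the game \eqref{state}--\eqref{costs} is well posed at every $\xi\in\cG$. Moreover, for every $r\in[2,\infty)$, $\xi\in L^r$ and $\eta>0$, there is $\xi^*\in\cG$ with
\begin{equation}\label{lusin}
\|\xi^*-\xi\|_r+\PP(\xi^*\ne\xi)<\eta.
\end{equation}
\end{theorem}

We prepare the proof with three lemmas. In them, $\xi$ is a fixed \emph{bounded} terminal condition, and constants may depend on its bound. The first two lemmas need only (A4$'$) in place of (A4). Let $\cB$ be the set of adapted $\R^n$-valued processes $\beta$ with $|\beta|\le1$.

The first lemma finds a small drift that separates the leader's nearly optimal controls from the others. The margin of separation is proportional to the size of the drift.

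\begin{lemma}\label{drift}
For every $\eta>0$ there is $\theta\in(0,1]$ with the following property. For every $\delta\in(0,1]$ there is $\beta\in\cB$ such that the set of $2\theta\delta$-minimizers of $\cJ_{\delta\beta}(\cdot\,;\xi)$ has diameter at most $\eta$.
\end{lemma}
\begin{proof}
Let $N\ge1$ and $\theta\in(0,1]$, to be chosen at the end. Put $V(\beta)=\inf_v\cJ_{\delta\beta}(v;\xi)$. By \eqref{lip}, $|V(\beta)-V(0)|\le K\delta$ on $\cB$. Let $\beta$ be a $\theta\delta$-minimizer of
\begin{equation}\label{pen}
\cB\ni\beta\longmapsto V(\beta)+\delta N\|\beta\|^2.
\end{equation}
Comparison with $0$ gives $N\|\beta\|^2\le K$. Hence the complement of $D=\{(t,\omega):|\beta|\le1/2\}$ has measure at most $K/N$. Let $\bar v\in\cU_2$ be the pointwise minimizer over $U_2$ of
\[
\phi(t,v)=\ell(t,v)-2N\langle\beta(t),B_2(t)v\rangle.
\]
Strong convexity gives $\phi(t,v)-\phi(t,\bar v)\ge\kappa|v-\bar v|^2$.

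Let $v$ be a $2\theta\delta$-minimizer of $\cJ_{\delta\beta}(\cdot\,;\xi)$, and put $e=\one_D(\bar v-v)$. Fix $s\in(0,1]$, depending only on $N$ and the data, such that $s|B_2|\diam U_2\le1/2$ and $sN|B_2|^2\le\kappa/2$. Then
\[
v'=v+s\delta e\in\cU_2,\qquad \beta'=\beta-sB_2e\in\cB,\qquad B_2v'+\delta\beta'=B_2v+\delta\beta.
\]
So the term $F$ is the same for $(v',\beta')$ as for $(v,\beta)$. By convexity of $\ell$,
\[
V(\beta')\le V(\beta)+2\theta\delta+s\delta\,\E\int_0^T\one_D\big[\ell(t,\bar v)-\ell(t,v)\big]dt.
\]
Now compare $\beta$ with $\beta'$ in \eqref{pen} and divide by $\delta$. This gives
\[
0\le3\theta+s\,\E\int_0^T\one_D\big[\phi(t,\bar v)-\phi(t,v)\big]dt+s^2N\|B_2e\|^2\le3\theta-\frac{s\kappa}{2}\|e\|^2.
\]
Therefore $\|v-\bar v\|^2\le6\theta/(s\kappa)+K/N$. Choose $N$ and then $\theta$ so that the right side is at most $\eta^2/4$. Neither choice depends on $\delta$.
\end{proof}

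We now imitate the drift $\delta\beta$ by a change of the terminal condition. The construction has four parameters: an integer $M\ge2$, a number $\delta>0$, a process $\beta\in\cB$, and a length $h\in(0,T/M)$. Put
\[
t_j=\frac{jT}{M},\qquad s_j=t_j+h,\qquad \cW=\bigcup_{j=1}^{M-1}[t_j,s_j),\qquad w=(M-1)h,\qquad \eps=\frac\delta M,\qquad p=\frac{\delta T}{M^2}.
\]
We always require
\begin{equation}\label{par}
(1+T)M^3\delta\le1,\qquad w^{(1-\alpha)/4}\le\eps.
\end{equation}
From now on, constants $K$ do not depend on $M,\delta,\beta,h$ or on the controls.

For $1\le j\le M-1$, choose a pair $(\iota_j,\gamma_j)$ that is a Borel function of $W(s_j)-W(t_j)$ and has the following law. The variable $\iota_j\in\{0,1\}$ equals $1$ with probability $p$, and $\gamma_j$ is independent of $\iota_j$ and uniform on the unit ball of $\R^n$. Let $\tau$ be the first $s_j$ with $\iota_j=1$, and let $\tau=T$ if there is none. This is a stopping time. Put
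\[
\Omega_j=\{\tau=s_j\},\qquad\Omega_*=\{\tau<T\},\qquad
\beta_j=\frac MT\int_{t_{j-1}}^{t_j}\beta\,dt,\qquad \nu=\beta_j+\gamma_j\ \text{ on }\Omega_j.
\]
Then $|\nu|\le2$ and $\PP(\Omega_*)\le Mp=T\eps$.

Fix a point $u^\circ\in U_1$ and bounded adapted matrix processes $\hat C_1,\dots,\hat C_d$. In this section we may take $\hat C_i=0$; the $\hat C_i$ and the $\gamma_j$ are needed only in Section 4. On $\Omega_*$, solve on $[\tau,T]$ the \emph{forward} equation
\begin{equation}\label{ref}
-d\hat y=\big[f(t,\hat y,\hat z,u^\circ)-f(t,0,0,u^\circ)\big]dt-\hat z\,dW,\qquad
\hat z_i=-\hat C_i\hat y,\qquad \hat y(\tau)=M\nu.
\end{equation}
The new terminal condition is
\begin{equation}\label{new}
\xi'=\xi\,\one_{\Omega\setminus\Omega_*}+\hat y(T)\one_{\Omega_*}.
\end{equation}
For $r\ge2$, the SDE estimates and \eqref{par} give
\begin{equation}\label{size}
\E_\tau\sup_{t\ge\tau}|\hat y(t)|^r\le K_rM^r\ \text{ on }\Omega_*,\qquad
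\|\xi'-\xi\|_r^r\le K_rM^{r-1}\delta,\qquad\|\xi'\|_4\le K.
\end{equation}

Let $(y,z)$ be the state of $(u;\xi,B_2v+\delta\beta)$ and $(y',z')$ the state of $(u';\xi',B_2v')$, for any admissible controls. By \eqref{est2}, we have $|y|\le K$ everywhere, and on $\Omega_*$
\begin{equation}\label{after}
\E_\tau\int_\tau^T|z|^2dt\le K,\qquad
\sup_{t\ge\tau}|y'-\hat y|\le K,\qquad
\E_\tau\int_\tau^T|z'-\hat z|^2dt\le K.
\end{equation}

\begin{lemma}\label{imit}
If $v,v'\in\cU_2$ agree on $[0,\tau)$, then
\[
|F_\tau(\xi',B_2v')-F(\xi,B_2v+\delta\beta)|\le K\delta/M.
\]
\end{lemma}
\begin{proof}
We verify \eqref{hyp} with $\eta=K\eps$. Let $u,u'$ agree on $[0,\tau)$, and let $(y,z),(y',z')$ be as above. Put $\zeta=y'(\tau)-y(\tau)$. It vanishes outside $\Omega_*$, and $|\zeta-M\nu|\le K$ on $\Omega_*$ by \eqref{after}. Let $c_j=\E_{t_j}[\zeta\one_{\Omega_j}]$. We have $\Omega_j=\{\tau>t_j\}\cap\{\iota_j=1\}$, the pair $(\iota_j,\gamma_j)$ is independent of $\cF_{t_j}$, and $Mp=\delta T/M$. Hence
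\[
\Big|c_j-\one_{\{\tau>t_j\}}\,\delta\int_{t_{j-1}}^{t_j}\beta\,dt\Big|\le Kp.
\]
Summing over $j$, and allowing for one incomplete grid interval, we find that
\begin{equation}\label{comp}
\Theta(t):=\sum_{j:\,t_j\le t}c_j-\delta\int_0^{t\wedge\tau}\beta\,ds
\qquad\text{satisfies}\qquad |\Theta(t)|\le KMp+\frac{\delta T}{M}\le K\eps.
\end{equation}

By martingale representation, there is $Z^\circ\in\mathbb H^4$ that vanishes outside $\cW$ and satisfies $\zeta\one_{\Omega_j}-c_j=\int_{t_j}^{s_j}Z^\circ dW$ for each $j$. Define
\[
Y(t)=(y'-y)(t\wedge\tau)-\int_0^tZ^\circ dW-\delta\int_0^{t\wedge\tau}\beta\,ds,\qquad
Z=\one_{[0,\tau)}(z'-z)-Z^\circ.
\]
Then $Y(0)=y'(0)-y(0)$, and
\[
-dY=g\,dt-Z\,dW,\qquad Y(T)=\Theta(T),\qquad g=\one_{[0,\tau)}\big[f(t,y',z',u)-f(t,y,z,u)\big].
\]
If $t<\tau$ and $t\notin\cW$, then every window that started before $t$ has ended with $\iota_j=0$. Thus $\int_0^tZ^\circ dW=-\sum_{t_j\le t}c_j$, and
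\begin{equation}\label{id}
Y=y'-y+\Theta,\qquad Z=z'-z\qquad\text{on }[0,\tau)\setminus\cW.
\end{equation}
It follows that $|g|\le K(|Y|+|Z|+\eps+\one_\cW\,\rho)$, where $\rho=|y-y'|+|z-z'|$. By \eqref{size} and \eqref{par},
\[
\Big\|\int_\cW\rho\,dt\Big\|_4\le\sqrt w\,\|\rho\|_{\mathbb H^4}\le K\eps.
\]
So \eqref{est1} gives $\|Y\|_{\mathbb S^4}+\|Z\|_{\mathbb H^4}\le K\eps$. Together with \eqref{comp} and \eqref{id}, this proves \eqref{hyp}.

Lemma \ref{local} and \eqref{par} now give $|F_\tau(\xi',B_2v')-F_\tau(\xi,B_2v+\delta\beta)|\le K\eps$. Finally, $|(F-F_\tau)(\xi,B_2v+\delta\beta)|\le K\PP(\Omega_*)\le K\eps$, by the bound on $y$ and \eqref{after}.
\end{proof}

It remains to control the leader's cost after the rare event, which is
\[
\cT(v)=(F-F_\tau)(\xi',B_2v).
\]

\begin{lemma}\label{tail}
Under (A1)--(A4), there are numbers $\sigma_M\to0$ with the following property. For all $M,\delta$ as in \eqref{par}, all $\beta\in\cB$ and all sufficiently small $h$,
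\begin{equation}\label{T}
|\cT(v)-\cT(v^*)|\le\sigma_M\delta\qquad\text{whenever }v,v^*\in\cU_2\text{ agree on }[\tau,T].
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{L2}, \eqref{size} and \eqref{after}, with the conditional Cauchy--Schwarz and Jensen inequalities. For every $v\in\cU_2$ they give
\[
\Big|\cT(v)-\E\int_\tau^TL_2(t,\hat y,\hat z,u^\circ)dt\Big|\le KM^\alpha\,\PP(\Omega_*)\le KM^{\alpha-1}\delta.
\]
The subtracted term does not depend on $v$, so $\sigma_M=2KM^{\alpha-1}$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $m\ge1$, let
\[
\mathcal O_m=\{\xi\in L^2:\ \diam\cM_\eta(\xi)<1/m\text{ for some }\eta>0\},\qquad\cG=\bigcap_m\mathcal O_m.
\]

{\it Step 1: openness and well-posedness.} By Lemma \ref{cont}, $\cJ(v;\xi)$ is continuous in $\xi$, uniformly in $v$. Hence, for given $\xi$ and $\eta>0$,
\begin{equation}\label{incl}
\cM_{\eta/3}(\tilde\xi)\subset\cM_\eta(\xi)\qquad\text{for all $\tilde\xi$ close enough to $\xi$ in $L^2$.}
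\end{equation}
So each $\mathcal O_m$ is open. Let $\xi\in\cG$. The functional $\cJ(\cdot\,;\xi)$ is bounded and continuous on the complete space $\cU_2$. The sets $\cM_\eta(\xi)$, $\eta>0$, are therefore nonempty, closed and nested, and their diameters tend to zero with $\eta$. Their intersection is a single point $\bar u_2$, which is the unique minimizer. By \eqref{incl} and Lemma \ref{cont}, the game is well posed at $\xi$.

{\it Step 2: density.} Fix $r\ge2$, and equip $L^r$ with the metric
\[
d_r(\xi,\tilde\xi)=\|\xi-\tilde\xi\|_r+\PP(\xi\ne\tilde\xi).
\]
Truncation shows that the bounded random variables are dense for $d_r$. Fix a bounded $\xi$ and an integer $m$. Take $\theta$ from Lemma \ref{drift} with $\eta=1/(2m)$. For $M,\delta$ as in \eqref{par}, take $\beta$ from the same lemma. Then take $h$ so small that \eqref{par} and \eqref{T} hold, and define $\xi'$ by \eqref{new}.

Let $v\in\cM_{\theta\delta}(\xi')$ and let $\hat v\in\cU_2$ be arbitrary. Put $v^*=\hat v\one_{[0,\tau)}+v\one_{[\tau,T]}$. Since $\ell$ is bounded and $\PP(\Omega_*)\le T\delta/M$, Lemma \ref{imit} gives
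\[
\big|\cJ(v;\xi')-\cT(v)-\cJ_{\delta\beta}(v;\xi)\big|+\big|\cJ(v^*;\xi')-\cT(v^*)-\cJ_{\delta\beta}(\hat v;\xi)\big|\le K\delta/M.
\]
Also $\cJ(v;\xi')\le\cJ(v^*;\xi')+\theta\delta$. With \eqref{T}, we obtain
\[
\cJ_{\delta\beta}(v;\xi)\le\cJ_{\delta\beta}(\hat v;\xi)+(\theta+\sigma_M+K/M)\delta.
\]
Fix $M$ so large that $\sigma_M+K/M\le\theta$. Then every element of $\cM_{\theta\delta}(\xi')$ is a $2\theta\delta$-minimizer of $\cJ_{\delta\beta}(\cdot\,;\xi)$, and so $\xi'\in\mathcal O_m$. The integer $M$ does not depend on $\delta$. By \eqref{size}, $d_r(\xi,\xi')\to0$ as $\delta\to0$. Thus $\mathcal O_m\cap L^r$ is dense for $d_r$.

{\it Step 3: conclusion.} The metric $d_r$ is complete. Indeed, a Cauchy sequence $(\xi_k)$ has a limit $\xi$ in $L^r$, and Fatou's lemma along an almost surely convergent subsequence gives $\PP(\xi\ne\xi_k)\le\sup_{l\ge k}\PP(\xi_l\ne\xi_k)$. The sets $\mathcal O_m\cap L^r$ are open and dense for $d_r$. By Baire's theorem, $\cG\cap L^r$ is dense for $d_r$. This is \eqref{lusin}, and the case $r=2$ shows that $\cG$ is dense in $L^2$.
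\end{proof}

\subsection{Sharpness of the follower's growth condition}

Condition \eqref{sub} was used to keep the short windows $\cW$ from moving the follower's adjoint process. With $\alpha=1$, not only this step but the theorem itself fails.

\begin{theorem}\label{sharp}
There is a game with deterministic data and interval control domains that satisfies (A1), (A3), (A4), and also (A2) with exponent $1$ in \eqref{sub}, and that has no equilibrium at any $\xi$ in a nonempty open subset of $L^2$.
\end{theorem}
\begin{proof}
Let $n=2$, $d=1$, $T=2$, $U_1=[1,10]$ and $U_2=[0,10]$. In this proof, subscripts on $y,z,\xi$ denote components. Take
\[
-dy_1=\one_{(1,2]}u_1\,dt-z_1dW,\qquad -dy_2=\one_{[0,1]}u_2\,dt-z_2dW,
\]
\[
L_1=\tfrac12u_1^2+\one_{[0,1]}\big[y_1y_2-(1-t)z_1z_2\big],\quad h_1=-y_1y_2,\qquad
L_2=0,\quad\ell=\tfrac12u_2^2,\quad h_2=\tfrac12y_1^2.
\]
For any $(\xi,a)$, the pair $(y_2,z_2)$ does not depend on $u_1$. So $I$ equals $\frac12\|u_1\|^2$ plus a continuous affine functional, and (A3) holds. The other assumptions are clear.

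Put $X=\int_0^1(1-t)u_2\,dt\in[0,5]$. Apply It\^o's formula to $(1-t)y_1y_2$ on $[0,1]$, where $y_1$ is a martingale. This gives
\begin{equation}\label{hidden}
J_1=\tfrac12\|u_1\|^2-\E\int_0^1(1-t)y_1u_2\,dt=\tfrac12\|u_1\|^2-\E\int_1^2Xu_1\,dt-\E[X\xi_1].
\end{equation}
Hence the follower plays $u_1=\max(X,1)$ on $(1,2]$, whatever $\xi$ is.

Let $\xi$ belong to the open set $\{-8<\E\xi_1<-7\}$. Put $q_0=-7-\E\xi_1\in(0,1)$ and $q=\E\max(X,1)-1$, so that $y_1(0)=q-q_0-6$. We have
\[
\frac12\int_0^2u_2^2\,dt\ge\frac32X^2\ge6\max(X,1)-6.
\]
Equality in the first inequality requires $u_2=3(1-t)X$ a.e.\ on $[0,1]$. Equality in the second requires $X\in\{0,2\}$. Therefore
\[
\cJ(u_2;\xi)\ge6q+\tfrac12(q-q_0-6)^2=18+6q_0+\tfrac12(q-q_0)^2.
\]
Take events $A_h\in\cF_h$ of probability $q_0$. The costs of the controls $6(1-t)\one_{A_h}\one_{[h,1]}$ tend to $18+6q_0$ as $h\to0$, so this number is the infimum.

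A minimizer would have $X\in\{0,2\}$, $\PP(X=2)=q_0$ and $u_2=3(1-t)X$ on $[0,1]$. The last identity makes $X$ measurable with respect to $\cF_t$ for every $t>0$. By Blumenthal's zero-one law $X$ is constant, a contradiction.
\end{proof}

By \eqref{hidden}, the same game results from $L_1=\frac12u_1^2-(1-t)^+y_1u_2$ and $h_1=0$. So Theorem \ref{main} also fails, in general, if the leader's control is allowed to enter the follower's running cost.

\section{The linear quadratic problem}

We keep the compact convex domains $U_1,U_2$, and consider
\begin{equation}\label{lqstate}
-dy=\Big[Ay+B_1u_1+B_2u_2+\sum_{i=1}^dC_iz_i\Big]dt-z\,dW,\qquad y(T)=\xi,
\end{equation}
\begin{equation}\label{lqcost}
J_i=\frac12\E\int_0^T\big[\langle Q_iy,y\rangle+\langle R_iu_i,u_i\rangle\big]dt+\frac12\langle G_iy(0),y(0)\rangle,\qquad i=1,2.
\end{equation}
This is the LQ model of \cite{ZS19} without weights on $z$, but with constraints and random coefficients. We assume:

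\medskip
{\bf(L)} All coefficient processes are bounded and adapted. The weights are symmetric, $Q_1\ge0$, $G_1\ge0$, and $R_1,R_2$ are uniformly positive definite.
\medskip

No sign is imposed on $Q_2$ or $G_2$. Under (L), assumptions (A1)--(A3) and (A4$'$) hold with $\alpha=0$. If $Q_2\ne0$, then (A4) fails, and the proof of Lemma \ref{tail} gives only a bounded sequence $\sigma_M$. We recover \eqref{T} by showing that after the rare event the follower is pushed against his constraint, so that his action hardly depends on the past.

\subsection{Optimization for the follower}

Define
\[
\Pi(t,x)=B_1(t)\operatorname*{arg\,min}_{u\in U_1}\Big\{\langle x,B_1(t)u\rangle+\tfrac12\langle R_1(t)u,u\rangle\Big\}.
\]
This map is bounded and Lipschitz in $x$. Let $\Phi$ be the invertible matrix process that solves $d\Phi=A^\top\Phi\,dt+\sum_iC_i^\top\Phi\,dW_i$ and starts at the identity. By \eqref{adj} and \eqref{grad}, the follower's response $u$ and its state satisfy
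\begin{equation}\label{resp}
B_1u=\Pi(t,x(t)),\qquad x(t)=\Phi(t)\Big[G_1y(0)+\int_0^t\Phi^{-1}Q_1y\,ds\Big].
\end{equation}

Fix a bounded $\xi$, and use the construction \eqref{par}--\eqref{new} with $\hat C_i=C_i$. By It\^o's formula, the solution of \eqref{ref} is $\hat y(t)=M\Phi(t)^{-\top}\Phi(\tau)^\top\nu$.

\begin{lemma}\label{sat}
Assume (L), and let $Q_1$ be positive definite $dt\otimes d\PP$-a.e. There are numbers $\lambda_M\to0$ with the following property. For all $M,\delta$ as in \eqref{par}, all $\beta\in\cB$ and all sufficiently small $h$, the responses $u=\Gamma(\xi',B_2v)$ and $u^*=\Gamma(\xi',B_2v^*)$ to any $v,v^*\in\cU_2$ satisfy
\[
\E\int_\tau^T|B_1(u-u^*)|^2dt\le\lambda_M\,\eps.
\]
\end{lemma}
\begin{proof}
{\it Step 1: the leading term of the adjoint process.} Let $y$ be a state with terminal condition $\xi'$. By \eqref{est2} and \eqref{after}, on $\{t<\tau\}$ we have
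\[
|y(t)|^2\le K\big(1+M^2\PP(\Omega_*|\cF_t)\big).
\]
If also $t\notin\cW$, the conditional probability is at most $Mp$. By \eqref{par}, before $\tau$ we thus have $|y|\le K$ outside $\cW$ and $|y|\le KM$ on $\cW$. Since $Mw\le1$, we get $|y(0)|+\int_0^\tau|y|dt\le K$. Now \eqref{resp} and \eqref{after} give, on $\Omega_*$ and for $t\ge\tau$,
\begin{equation}\label{lead}
|x(t)-M\Sigma(t,\tau)\nu|\le\Xi:=K\sup_s|\Phi(s)|\,\sup_s|\Phi(s)^{-1}|,
\end{equation}
where
\[
\Sigma(t,s)=\Phi(t)\Big[\int_s^t\Phi^{-1}Q_1\Phi^{-\top}dr\Big]\Phi(s)^\top.
\]
Almost surely, $\Sigma$ is continuous, and $\Sigma(t,s)$ is invertible for all $s<t$. Neither $\Sigma$ nor $\Xi$ depends on $M,\delta,\beta,h$ or on the controls.

{\it Step 2: saturation.} Put
\[
o_M(t,x)=\diam\{\Pi(t,Mx+x'):|x'|\le\Xi\}.
\]
These functions are uniformly bounded and continuous in $x$. Fix $(t,\omega)$. The support function of the compact convex set $B_1U_1$ is differentiable almost everywhere. So for almost every $x$, the linear form $\langle x,\cdot\rangle$ has a unique minimizer on $B_1U_1$. If $x'_M$ is bounded, every limit point of $\Pi(t,Mx+x'_M)$ as $M\to\infty$ is such a minimizer. Hence $o_M(t,x)\to0$ for almost every $x$. We claim that
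\[
\bar\lambda_M:=\sup_{s\in[0,T]}\E\int_s^T\int_{|x|\le2}o_M(t,\Sigma(t,s)x)^2\,dx\,dt\longrightarrow0.
\]
Let $\eta>0$. For fixed $(t,\omega)$, the matrices $\Sigma(t,s)$ with $0\le s\le t-\eta$ form a compact set of invertible matrices. A change of variables shows that the inner integral tends to zero uniformly in these $s$. The times $t\in[s,s+\eta]$ contribute at most $K\eta$. By dominated convergence, $\limsup_M\bar\lambda_M\le K\eta$, which proves the claim.

{\it Step 3: averaging over $\gamma_j$.} By \eqref{resp} and \eqref{lead},
\[
\E\int_\tau^T|B_1(u-u^*)|^2dt\le\sum_{j=1}^{M-1}\E\big[\iota_j\,g_j(s_j,\gamma_j)\big],\qquad
g_j(s,\gamma):=\int_s^To_M\big(t,\Sigma(t,s)(\beta_j+\gamma)\big)^2dt.
\]
The right side does not involve the controls. The random function $g_j$ is bounded, is continuous in $(s,\gamma)$, and does not depend on $h$. So, as $h\to0$, we may replace $s_j$ by $t_j$.

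Regard $g_j(t_j,\cdot)$ as a bounded random element of the separable Banach space of continuous functions on the closed unit ball. As $h\downarrow0$, the $\sigma$-fields
\[
\cF_{t_j}\vee\sigma\big(W(t)-W(s_j):s_j\le t\le T\big)
\]
increase and together generate $\cF_T$. Hence the conditional expectations of $g_j(t_j,\cdot)$ converge to it in mean. For each $h$, this $\sigma$-field is independent of $(\iota_j,\gamma_j)$. With $\mathfrak m$ the uniform law on the unit ball, it follows that
\[
\lim_{h\to0}\E\big[\iota_j\,g_j(s_j,\gamma_j)\big]=p\,\E\int g_j(t_j,\gamma)\,\mathfrak m(d\gamma)\le Kp\bar\lambda_M.
\]
Since $Mp=T\eps$, the lemma holds with $\lambda_M=K\bar\lambda_M+1/M$.
\end{proof}

\subsection{Optimization for the leader}

\begin{theorem}\label{lq}
Let $U_1,U_2$ be compact and convex, and assume (L). Suppose that $Q_2=0$, or that $Q_1$ is positive definite $dt\otimes d\PP$-a.e. Then all conclusions of Theorem \ref{main} hold for the game \eqref{lqstate}--\eqref{lqcost}.
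\end{theorem}
\begin{proof}
If $Q_2=0$, Theorem \ref{main} applies directly. In the other case it suffices to prove \eqref{T}, because the rest of the proof of Theorem \ref{main} uses only (A4$'$).

Let $v,v^*$ agree on $[\tau,T]$. Let $u,u^*$ be the responses and $y,y^*$ the states, for the terminal condition $\xi'$. On $[\tau,T]$, the difference $y-y^*$ solves a linear BSDE with terminal value zero and inhomogeneous term $B_1(u-u^*)$. By \eqref{est2} and Lemma \ref{sat},
\[
\E\int_\tau^T|y-y^*|^2dt\le K\lambda_M\eps.
\]
By \eqref{size} and \eqref{after}, $\E\int_\tau^T|y+y^*|^2dt\le KM^2\eps$. Therefore
\[
|\cT(v)-\cT(v^*)|=\frac12\Big|\E\int_\tau^T\langle Q_2(y+y^*),y-y^*\rangle dt\Big|\le KM\eps\sqrt{\lambda_M}=K\sqrt{\lambda_M}\,\delta.\qedhere
\]
\end{proof}

The next result shows that the exceptional set in Theorems \ref{main} and \ref{lq} can be nonempty, even when both costs are convex. Take $n=d=1$, $T=2$, $U_1=U_2=[0,10]$, and
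\begin{equation}\label{ex}
\begin{gathered}
-dy=\one_{(1,2]}(u_1+u_2)dt-z\,dW,\qquad y(2)=\xi,\\
J_1=\frac12\E\Big[\int_0^1y^2dt+\int_0^2u_1^2dt\Big],\qquad
J_2=\frac12\E\int_0^2u_2^2dt+8y(0)^2.
\end{gathered}
\end{equation}
These data satisfy (A1)--(A4) and (L), as well as conditions (L1)--(L3) of \cite{ZS19}.

\begin{theorem}\label{nonex}
Let $c\in(0,1]$, and let $\xi\in L^2$ satisfy $\E[\xi|\cF_1]=-6c$. In the game \eqref{ex}, the leader's infimum equals $14c^2$ and is not attained. Thus there is no equilibrium at $\xi$.
\end{theorem}
\begin{proof}
Let $\psi(x)=\min(x^+,10)$. Given $u_2$ and the follower's response, put
\[
Y=-y(1),\qquad X=-\int_0^1y\,dt=\int_0^1\E_tY\,dt,\qquad m=\E X=\E Y=-y(0).
\]
By \eqref{grad} and convexity, the response is characterized by $u_1=\psi(X)\one_{(1,2]}$. The state equation gives $\E_1\int_1^2u_2\,dt=6c-Y-\psi(X)$. Put $g(x)=x+\psi(x)$ and $H=Y-X$. Jensen's inequality and $\E H=0$ yield
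\begin{equation}\label{low}
2\cJ(u_2;\xi)\ge\E(6c-g(X))^2+2\E[Hg(X)]+\E H^2+16m^2.
\end{equation}

We show that $\E[Hg(X)]\ge0$. Write $Y=m+\int_0^1\zeta\,dW$ and $g(X)=\E g(X)+\int_0^1\zeta'\,dW$. Then $X=m+\int_0^1(1-t)\zeta\,dW$ and $H=\int_0^1t\zeta\,dW$. Let $k(t)=\E[\zeta(t)\zeta'(t)]$, which is integrable. Since $g$ is increasing,
\[
\int_s^1(1-t)k(t)dt=\E\,\mathrm{Cov}\big(X,g(X)\,|\,\cF_s\big)\ge0.
\]
As $t/(1-t)=\int_0^t(1-s)^{-2}ds$, Fubini's theorem gives
\[
\E[Hg(X)]=\int_0^1tk(t)dt=\int_0^1\frac1{(1-s)^2}\int_s^1(1-t)k(t)\,dt\,ds\ge0.
\]

Next, let $\phi(x)=(6c-g(x))^2+16cx-32c^2$. It equals $(x+2c)^2$ for $x\le0$, equals $4(x-c)^2$ for $0\le x\le10$, and is positive for $x>10$. By \eqref{low},
\[
2\cJ(u_2;\xi)\ge28c^2+\E\phi(X)+\E H^2+16(m-c/2)^2.
\]
The last three terms are nonnegative, and they cannot all vanish. Indeed, $H=0$ forces $\zeta=0$ and hence $X=m$, while $\phi(c/2)=c^2>0$. So $\cJ(u_2;\xi)>14c^2$ for every $u_2$.

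For $h\in(0,1)$, let $Y_h$ be $\cF_h$-measurable, equal to $c$ with probability $5/6$ and to $-2c$ otherwise. Put $X_h=\int_0^1\E_tY_h\,dt$. Then $X_h\in[-2c,c]$ and $|X_h-Y_h|\le3ch$. The controls
\[
u_1=\psi(X_h)\one_{(1,2]},\qquad u_2=\big(6c-Y_h-\psi(X_h)\big)\one_{(1,2]}
\]
are admissible and give $y(1)=-Y_h$. Thus $u_1$ is the response to $u_2$. As $h\to0$,
\[
2\cJ(u_2;\xi)\to\tfrac56(4c)^2+\tfrac16(8c)^2+16(c/2)^2=28c^2.\qedhere
\]
\end{proof}

In this example the kink in the follower's response makes a lottery profitable for the leader, and she gains by holding it earlier. The Brownian filtration offers a lottery at every positive time, but not at time zero.

\section{Application in finance}

We return to the consumption problem of \cite{ZS19}, now with random market coefficients, bounded nonnegative consumption, general utilities and a cost of borrowing. Two agents share a wealth process $y$ that must reach a target $\xi\ge0$ at time $T$. If the amount $\pi$ is held in the stock, then
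\[
dy=\big[ry+(\mu-r)\pi-\varrho(\pi-y)-c_1-c_2\big]dt+\sigma\pi\,dW,\qquad y(T)=\xi.
\]
Here $r,\mu,\sigma,1/\sigma$ are bounded adapted processes. The surcharge $\varrho$ on the borrowed amount $\pi-y$ is convex and has a bounded Lipschitz derivative. With $z=\sigma\pi$, this is \eqref{state} with $n=d=1$, $B_2=1$ and
\[
f(t,y,z,c_1)=-ry-\frac{\mu-r}{\sigma}z+\varrho\Big(\frac z\sigma-y\Big)+c_1.
\]
Agent $i$ consumes at a rate $c_i\in[0,\bar c_i]$ and minimizes
\[
J_i=\E\int_0^T\big[g_i(y)-\mathsf U_i(c_i)\big]dt+h_i(y(0)).
\]
We assume that $\mathsf U_i$ is $C^2$ with $\mathsf U_i''<0$ on $[0,\bar c_i]$. The follower's costs of capital $g_1,h_1$ are convex and nondecreasing, with Lipschitz derivatives. For the leader, $g_2$ is Lipschitz and $h_2$ is locally Lipschitz.

\begin{theorem}
Under the assumptions of this section, the consumption game is well posed on a dense $G_\delta$ subset of the cone $\{\xi\in L^2:\xi\ge0\}$. Every target in the cone can be moved into this subset by a change of arbitrarily small $L^2$ norm on an event of arbitrarily small probability.
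\end{theorem}
\begin{proof}
Assumptions (A1), (A2) and (A4) are immediate. The generator is convex in $(y,z,c_1)$. By the comparison theorem \cite{EPQ97}, $y(t)$ is a convex function of the process $c_1$, for any $(\xi,a)$. Since $g_1$ and $h_1$ are convex and nondecreasing, $I$ is continuous and uniformly strongly convex. So (A3) holds.

The cone has empty interior, so we must check that the density argument can be carried out inside it. In Subsection 3.2, use the drift $\delta(2+\beta)$ in place of $\delta\beta$, keep the penalty $\delta N\|\beta\|^2$, and put $\nu=2+\beta_j+\gamma_j$ on $\Omega_j$. Lemmas \ref{drift}--\ref{tail} hold with the same proofs and different constants, and now $\nu\ge0$. With $\hat C_1=0$, equation \eqref{ref} is a scalar Lipschitz ODE that has the zero solution. Hence $\hat y\ge0$, and $\xi\ge0$ implies $\xi'\ge0$. The cone is closed for $d_2$ and stable under truncation, so Steps 2 and 3 in the proof of Theorem \ref{main} apply to it.
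\end{proof}

\section{Concluding Remarks}

With constraints on the controls, the existence of the solution defined in \cite{ZS19} cannot be taken for granted, even in a convex scalar LQ game. Under the assumptions of Theorem \ref{main} or Theorem \ref{lq}, it exists, is unique and is stable for a generic terminal condition. The probability space does not have to be enlarged, and no Riccati equation has to be solved.

Genericity is meant in the sense of Baire, and the proof gives no test for a particular $\xi$. We have not treated unbounded control domains. For the constrained LQ game, two cases remain open: nonzero weights on $z$, and a singular $Q_1$ together with $Q_2\ne0$. Theorem \ref{sharp} uses an indefinite weight on $z$, so it does not decide the case of nonnegative weights.

\begin{thebibliography}{99}
\bibitem{BGM10} K. Bahlali, B. Gherbal, B. Mezerdi, Existence and optimality conditions in stochastic control of linear BSDEs. {\it Random Oper. Stoch. Equ.}, 18, 2010.
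\bibitem{BKMM17} K. Bahlali, O. Kebiri, B. Mezerdi, A. Mtiraoui, Existence of an optimal control for a coupled FBSDE with a non degenerate diffusion coefficient. arXiv:1702.00194.
\bibitem{Ba73} J. Baranger, Existence de solutions pour des probl\`emes d'optimisation non convexe. {\it J. Math. Pures Appl.}, 52, 1973.
\bibitem{BCS15} A. Bensoussan, S. Chen, S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games. {\it SIAM J. Control Optim.}, 53, 2015.
\bibitem{Bi75} M. F. Bidaut, Existence theorems for usual and approximate solutions of optimal control problems. {\it J. Optim. Theory Appl.}, 15, 1975.
\bibitem{BS00} J. F. Bonnans, A. Shapiro, {\it Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{BDHPS03} P. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations. {\it Stochastic Process. Appl.}, 108, 2003.
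\bibitem{BLRT10} R. Buckdahn, B. Labed, C. Rainer, L. Tamer, Existence of an optimal control for stochastic control systems with nonlinear cost functional. {\it Stochastics}, 82, 2010.
\bibitem{EL76} I. Ekeland, G. Lebourg, Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces. {\it Trans. Amer. Math. Soc.}, 224, 1976.
\bibitem{EPQ97} N. El Karoui, S. Peng, M. C. Quenez, Backward stochastic differential equations in finance. {\it Math. Finance}, 7, 1997.
\bibitem{FHH22} X. Feng, Y. Hu, J. Huang, Backward Stackelberg differential game with constraints: a mixed terminal-perturbation and linear-quadratic approach. arXiv:2005.11872.
\bibitem{IL05} A. Ioffe, R. E. Lucchetti, Generic well-posedness in minimization problems. {\it Abstr. Appl. Anal.}, 2005(4), 343--360.
\bibitem{Kr80} W. S. Krasker, The `peso problem' in testing the efficiency of forward exchange markets. {\it J. Monetary Econ.}, 6, 1980.
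\bibitem{KP23} D. Kr\v{s}ek, D. Possama\"{\i}, Randomisation with moral hazard: a path to existence of optimal contracts. arXiv:2311.13278.
\bibitem{P93} S. Peng, Backward stochastic differential equations and applications to optimal control. {\it Appl. Math. Optim.}, 27, 1993.
\bibitem{St63} S. B. Stechkin, Approximation properties of sets in normed linear spaces (in Russian). {\it Rev. Math. Pures Appl.}, 8, 1963.
\bibitem{SW21} J. Sun, H. Wang, Linear-quadratic optimal control for backward stochastic differential equations with random coefficients. arXiv:1912.12439.
\bibitem{Yong02} J. Yong, A leader-follower stochastic linear quadratic differential game. {\it SIAM J. Control Optim.}, 41, 2002.
\bibitem{Za05} A. J. Zaslavski, Generic existence of solutions of nonconvex optimal control problems. {\it Abstr. Appl. Anal.}, 2005(4), 375--421.
\bibitem{ZZ21} L. Zhang, W. Zhang, Global solutions of stochastic Stackelberg differential games under convex control constraint. arXiv:2107.09315.
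\bibitem{ZS19} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with applications. arXiv:1904.08115.
\bibitem{ZS19b} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with partial information. arXiv:1910.10299.
\end{thebibliography}

\end{document}
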